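# A short proof of the density theorem for the subdifferential in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that a proper convex lower semicontinuous function on an Hadamard space has a subgradient, in the sense of Ahmadi-Kakavandi and Amini, at a dense set of points of its domain. This contains the density theorem of Movahedi, Behmardi and Soleimani-damaneh. After an elementary lower bound, a single two-point inequality produces the required point, locates it, and gives the subgradient inequality there.

**Keywords:** Subdifferential, Hadamard space, density theorem, convexity.

**MSC(2010):** Primary: 49J52; Secondary: 49J27, 46N10.

## 1. Introduction

Subgradients take the place of derivatives in convex analysis, so it is important to know where they exist. For a proper convex lower semicontinuous (lsc) function on a Banach space, Brøndsted and Rockafellar [5] showed that they exist on a dense subset of the domain. Hadamard spaces have no linear structure, but Ahmadi-Kakavandi and Amini [1] equipped them with a dual space and a subdifferential, using the quasi-inner product of Berg and Nikolaev [4].

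For this subdifferential, Movahedi, Behmardi and Soleimani-damaneh [12, Theorem 3.10] proved that $\operatorname{dom}(\partial f)$ is dense in $\operatorname{int}(\operatorname{dom} f)$ whenever $f$ is convex and lsc. They project onto the epigraph of $f$ in the product of the space with $\mathbb R$, obtain a subgradient from the angle inequality for projections, and exclude horizontal normals by a separate lemma with two cases. A related theorem, for another dual and for geodesically complete spaces, is given in [11].

The shortest earlier proof known to us is that of Chaipunya, Kohsaka and Kumam [6, Theorem 3.10], which gives density in the whole of $\operatorname{dom} f$. It is written for a subdifferential with values in tangent cones, and it carries over to the present one by [6, Proposition 2.14]. It uses the proximal point $J_\lambda x$, which is the minimizer of $f+\frac1{2\lambda}d^2(x,\cdot)$. Counting the results that it quotes, it has four steps:

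1. The penalized function is bounded below.
2. Its minimizer $J_\lambda x$ exists [8, 10].
3. There is a subgradient at $J_\lambda x$. This is found by a first variation along geodesics [6, Proposition 3.8]; for the present subdifferential, see [1, 9].
4. $J_\lambda x\to x$ as $\lambda\downarrow0$ [3, Proposition 2.2.26].

In this paper, the point we construct is also a proximal point, and neither that idea nor the theorem is new. Our contribution is to shorten the argument. Step 1 is done by one application of convexity, with a constant that fixes the penalty parameter in advance. Steps 2, 3 and 4 then become three substitutions in the inequality
$$d(y,z)\le\sqrt{g(y)-\inf g}+\sqrt{g(z)-\inf g},$$
where $g$ is the suitably scaled penalized function. The proof uses only the definitions. It needs no projections, angles, first variation or results on proximal mappings.

Section 2 fixes the notation, and Section 3 contains the proof.

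## 2. Preliminaries

An Hadamard space is a complete metric space $(\mathbf X,d)$ in which any two points $y,z$ are joined by a unique geodesic, and in which the CAT(0) inequality
$$d^2\big(x,(1-s)y\oplus sz\big)\le(1-s)d^2(x,y)+s\,d^2(x,z)-s(1-s)d^2(y,z)\tag{2.1}$$
holds for all $x,y,z\in\mathbf X$ and $s\in[0,1]$. Here $(1-s)y\oplus sz$ is the point of the geodesic from $y$ to $z$ at distance $s\,d(y,z)$ from $y$. Throughout, $\mathbf X$ is an Hadamard space and $B(x,r)$ is the open ball with center $x$ and radius $r$.

For $f:\mathbf X\to(-\infty,+\infty]$, put $\operatorname{dom} f=\{x:f(x)<+\infty\}$. The function $f$ is proper if $\operatorname{dom} f\ne\emptyset$. It is convex if
$$f\big((1-s)y\oplus sz\big)\le(1-s)f(y)+sf(z)$$
for all $y,z\in\operatorname{dom} f$ and $s\in[0,1]$.

The quasi-inner product [4] is
$$\langle\overrightarrow{ab},\overrightarrow{yz}\rangle=\tfrac12\big(d^2(a,z)+d^2(b,y)-d^2(a,y)-d^2(b,z)\big).$$
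The dual space $\mathbf X^*$ of [1] consists of the classes $[t\overrightarrow{ab}]$ of triples $(t,a,b)\in\mathbb R\times\mathbf X\times\mathbf X$. Two triples are identified when they define the same function $(y,z)\mapsto t\langle\overrightarrow{ab},\overrightarrow{yz}\rangle$. The subdifferential of $f$ at $p\in\operatorname{dom} f$ is
$$\partial f(p)=\big\{[t\overrightarrow{ab}]\in\mathbf X^*:\ f(z)-f(p)\ge t\langle\overrightarrow{ab},\overrightarrow{pz}\rangle\ \text{ for all }z\in\mathbf X\big\},$$
and $\operatorname{dom}(\partial f)=\{p\in\operatorname{dom} f:\partial f(p)\neq\emptyset\}$.

Nothing is lost by excluding the value $-\infty$. An lsc function with convex epigraph that equals $-\infty$ at $z$ does so along the geodesic from $z$ to any point $x$ of its domain, and hence at $x$ by lower semicontinuity. Such a function has no finite values.

## 3. Main results

The first lemma turns a local lower bound into a global one. It is a quadratic form of a standard convexity argument (compare [2, Section 2.4] and [3, Section 2.2]).

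**Lemma 3.1.** *Let $f:\mathbf X\to(-\infty,+\infty]$ be convex, $x\in\operatorname{dom} f$ and $r>0$. If $f\ge f(x)-1$ on $B(x,r)$, then*
$$r^2f(z)+d^2(x,z)\ge r^2f(x)-r^2\qquad\text{for all }z\in\mathbf X.$$

*Proof.* We may assume $z\in\operatorname{dom} f$. Put $D=d(x,z)$ and $s=r^2/(r^2+D^2)$. The point $w=(1-s)x\oplus sz$ satisfies $d(x,w)=sD\le r/2$. Hence
$$-1\le f(w)-f(x)\le s\big(f(z)-f(x)\big).$$
Multiplying by $r^2+D^2$ gives the claim. □

The conclusion of the next lemma is well known (see [2, 3, 13]). Usually the minimizer is found first, by a midpoint argument, and the growth estimate is then obtained by a second argument along geodesics issuing from it. We get both at once from (3.3) below, which is proved before any minimizer is available.

**Lemma 3.2.** *Let $g:\mathbf X\to(-\infty,+\infty]$ be lsc with finite infimum $m$. Suppose that*
$$g\big((1-s)y\oplus sz\big)\le(1-s)g(y)+s\,g(z)-s(1-s)d^2(y,z)\tag{3.1}$$
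*for all $y,z\in\operatorname{dom} g$ and $s\in(0,1)$. Then there is $p\in\operatorname{dom} g$ such that*
$$d^2(p,z)\le g(z)-g(p)\qquad\text{for all }z\in\mathbf X.\tag{3.2}$$

*Proof.* Let $y,z\in\operatorname{dom} g$, and take any $a>\sqrt{g(y)-m}$ and $b>\sqrt{g(z)-m}$. The left side of (3.1) is at least $m$, so the choice $s=a/(a+b)$ gives
$$\frac{ab}{(a+b)^2}\,d^2(y,z)\le(1-s)a^2+sb^2=ab.$$
Thus $d(y,z)\le a+b$ for all such $a,b$, that is,
$$d(y,z)\le\sqrt{g(y)-m}+\sqrt{g(z)-m}.\tag{3.3}$$
By (3.3), a sequence with $g(y_n)\to m$ is Cauchy. Its limit $p$ satisfies $g(p)=m$, because $g$ is lsc. Now (3.3) with $y=p$ gives (3.2) for $z\in\operatorname{dom} g$. For other $z$, (3.2) is trivial. □

**Theorem 3.3 (Density).** *Let $\mathbf X$ be an Hadamard space and let $f:\mathbf X\to(-\infty,+\infty]$ be proper, convex and lsc. Then $\operatorname{dom}(\partial f)$ is dense in $\operatorname{dom} f$. In particular, $\operatorname{dom}(\partial f)\cap\operatorname{int}(\operatorname{dom} f)$ is dense in $\operatorname{int}(\operatorname{dom} f)$.*

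*Proof.* Let $x\in\operatorname{dom} f$ and $\varepsilon>0$. Since $f$ is lsc, there is $r\in(0,\varepsilon)$ with $f\ge f(x)-1$ on $B(x,r)$. Set
$$g=r^2f+d^2(x,\cdot).$$
This function is lsc. It satisfies (3.1) by the convexity of $f$ and (2.1), and $g\ge g(x)-r^2$ by Lemma 3.1. Let $p\in\operatorname{dom} g=\operatorname{dom} f$ be given by Lemma 3.2.

Taking $z=x$ in (3.2) gives $d^2(p,x)\le g(x)-g(p)\le r^2$, so $d(p,x)<\varepsilon$. For arbitrary $z\in\mathbf X$, (3.2) reads
$$r^2\big(f(z)-f(p)\big)\ge d^2(p,z)+d^2(x,p)-d^2(x,z)=2\langle\overrightarrow{px},\overrightarrow{pz}\rangle.$$
Therefore $[2r^{-2}\overrightarrow{px}]\in\partial f(p)$, which proves the first assertion. The second follows because $\operatorname{int}(\operatorname{dom} f)$ is open. □

**Remark 3.4.** The last three steps listed in the Introduction all come from (3.3). Applied to two terms of a minimizing sequence, it gives the existence of $p$. Applied to $(p,z)$, it is the subgradient inequality. Applied to $(p,x)$, it gives $d(p,x)\le r$.

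Scaling the penalty by the square of the desired radius is familiar from constructive versions of the Brøndsted–Rockafellar theorem; see [7] and the references there. In [7], the function is assumed to be bounded below and the proximal point is assumed to exist. Neither assumption is made here.

The authors of [12] ask when subgradients exist at every interior point of the domain. We close with an example showing that this can fail even for a Lipschitz convex function on a compact flat Hadamard space, so density cannot be replaced by equality in Theorem 3.3.

**Example 3.5.** Let $\mathbf X=\{u\in\ell^2:|u_n|\le4^{-n}\text{ for all }n\ge1\}$, a compact convex subset of $\ell^2$, and let $f(u)=\sum_n2^{-n}u_n$. Then $\operatorname{int}(\operatorname{dom} f)=\mathbf X$, and $\langle\overrightarrow{ab},\overrightarrow{yz}\rangle$ is the inner product of $b-a$ and $z-y$.

Suppose that $[t\overrightarrow{ab}]\in\partial f(0)$. Testing the subgradient inequality at $\pm4^{-n}e_n$, where $(e_n)$ is the standard basis, gives $t(b_n-a_n)=2^{-n}$ for every $n$. This contradicts $|t(b_n-a_n)|\le2|t|4^{-n}$ for large $n$. Hence $\partial f(0)=\emptyset$.
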